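# Private Variable-Length Coding with Short Keys: The Trade-off Between Key Size, Length and Leakage up to a log log Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data $Y$ must be sent without error, using a shared key, in a message that reveals at most $\epsilon$ bits about correlated private data $X$. Both alphabets are finite. For randomized encoders that observe $(X,Y)$, we determine the trade-off between key size, expected length and leakage for every source. The bounds match up to 9 bits of length (averaged over the key) and $O(\log\log|\mathcal X||\mathcal Y|)$ bits of key, with no slack in the leakage. To this precision, the least leakage is the sum of a key term and a length term, each given by a convex program.

In particular, the shortest key for perfect privacy has length equal to the maximal leakage from $X$ to $Y$, up to $\log\log|\mathcal X|+O(1)$ bits. Examples show that the order of both key gaps is optimal. For memoryless sources we obtain the exact leakage exponent, except at two critical rates. For encoders that observe only $Y$, we prove a similar one-shot result with a slack $\delta>0$ in the leakage and $\log(1/\delta)$ further key bits.

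## I. Introduction

Let the random variable (RV) $Y$ be the data wanted by a receiver, and let $X$ be correlated data that must stay private. The sender and the receiver share a uniform key $W$ with $M$ values. An adversary reads the encoded message $C$ but does not know the key. Three quantities compete: the key size $M$, the expected length of $C$, and the leakage $I(X;C)$.

For $X=Y$, Shannon showed that perfect secrecy needs $M\ge|\mathcal X|$ [1]. Yamamoto studied correlated memoryless sources with leakage measured per symbol [2]. Shkel, Blum and Poor introduced the one-shot problem with $I(X;C)=0$ [3], and other secrecy measures are compared in [4]. The code of [3] encrypts $X$ with a key of size $|\mathcal X|$ and appends a functional representation of $Y$. Its length was improved in [5], [6].

Our starting point is the work of Zamani, Oechtering and Skoglund [7], who showed that leakage can be exchanged for a shorter key. They write $X=(X_1,X_2)$, disclose $X_1$ and encrypt $X_2$. This requires $\epsilon\ge H(X_1)$, and the key size ignores how strongly $Y$ depends on $X$. Their lower bounds on the length do not depend on $M$. This leaves two questions. How short can the key be, and what does a short key cost in length?

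We answer both up to doubly logarithmic terms in the key length. Theorem 1 characterizes the whole trade-off for encoders that observe $(X,Y)$. Theorem 2 locates the smallest key. Under perfect privacy it is governed by the maximal leakage [8], [9], which can be one bit while $|\mathcal X|$ is arbitrarily large. Theorem 3 treats encoders that observe only $Y$, and Theorem 4 treats memoryless sources.

The main tool is a code that does not encrypt $X$ at all. Each key value defines a perfect matching on the codewords, and each value of $Y$ is assigned edges of that matching. The encoder uses its knowledge of $X$ to choose an endpoint. Because the union of the matchings is an expander, this choice can make the codeword *exactly* uniform for every value of $X$.

Several ingredients have antecedents.

- A perfectly private code resembles exact channel simulation, with the message in the role of the shared randomness. Cubitt, Leung, Matthews and Winter found the asymptotic cost of exact simulation, which is the maximal leakage [10]. The perfect-privacy key rate in Theorem 4, taken alone, can be deduced from their result.
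- One-shot bounds for approximate simulation are given in [11]. A logarithmic rounding loss like that of Theorem 2 occurs in the $k$-median problem [12], [13].
- Expanders give short keys for approximate secrecy in [14], [15].
- The estimate behind Theorem 3 is the usual resolvability calculation [16]. Exponents of the same form as our key exponent occur in channel simulation [17].

To our knowledge, the matching construction, the additive formula and the joint optimality in key and length are new.

## II. System Model and Problem Formulation

The alphabets have finite sizes $m=|\mathcal X|\ge2$ and $n=|\mathcal Y|\ge2$, and $P_X,P_Y$ are positive. We write $p_x(y)=P_{Y|X}(y|x)$, $[M]=\{1,\dots,M\}$ and $\log^+u=\max\{\log u,0\}$. Logarithms are binary unless written $\ln$. The key $W$ is uniform on $[M]$ and independent of $(X,Y)$.

A code consists of a prefix-free set of binary strings, an encoder $P_{C|XYW}$ with values in this set, and a decoder $\mathcal D$ such that
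$$\mathbb P(\mathcal D(C,W)=Y)=1.$$
The code is *blind* if its encoder has the form $P_{C|YW}$. Define
$$\mathbb L(M,\epsilon)=\inf\{\mathbb E|C|:\ I(X;C)\le\epsilon\},$$
where the infimum is over codes with key size $M$ and $\inf\emptyset=\infty$. Let $\mathbb L^\circ(M,\epsilon)$ be the same infimum over blind codes. Let $M^*(\epsilon)$ be the least $M$ with $\mathbb L(M,\epsilon)<\infty$.

**Remark 1.** In [7] the encoder is written as a function of $(Y,W)$, while the constructions use $X$ and local randomness. We therefore allow local randomness and treat both kinds of access. Our leakage constraint is the bounded one of [7].

**Remark 2.** In [7] the expected length is bounded separately for each key value. Our lower bounds apply to that stronger criterion, and Theorem 1 includes an upper bound for it.

## III. Main Results

Put
$$L=\lceil\log n\rceil,\qquad \lambda=L+1,\qquad \Gamma=1152\,\lambda^4\ln(20mn).$$
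The *key term* is
$$\kappa(t)=\min_Q\ \mathbb E\left[\log^+\frac{p_X(Y)}{t\,Q(Y)}\right],\qquad t>0, \tag{1}$$
where $Q$ ranges over distributions on $\mathcal Y$. It is continuous and non-increasing. It vanishes exactly when $t\ge\tau$, where
$$\tau=\sum_y\max_xp_x(y).$$
The number $\log\tau$ is the maximal leakage from $X$ to $Y$.

Call a kernel $P_{J|XY}$ with values in $\{0,\dots,L\}$ *admissible* if
$$\sum_{j<L}2^{-j}\sum_y\max_xP_{J|XY}(j|x,y)\le1. \tag{2}$$
The *length term* is described by either of the functions
$$\Lambda(\epsilon)=\min\{\mathbb EJ: I(X;J)\le\epsilon\},\qquad \iota(\alpha)=\min\{I(X;J):\mathbb EJ\le\alpha\}, \tag{3}$$
with minima over admissible kernels and value $\infty$ when infeasible. Restricting to kernels $P_{J|Y}$ defines $\Lambda^\circ$. Both (1) and (3) are convex programs with $O(mn\log n)$ variables.

The first lemma shows that the two terms draw on separate parts of the leakage.

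**Lemma 1.** *For any code with key size $M$, the RV $J=\min\{|C|,L\}$ is generated by an admissible kernel, which has the form $P_{J|Y}$ if the code is blind. Moreover,*
$$I(X;C)\ge I(X;J)+\kappa(e\lambda M)\qquad\text{and}\qquad I(X;C)\ge\kappa(eM). \tag{4}$$
*If $I(X;C)=0$, then $M\ge\tau$.*

The second lemma is the matching construction.

**Lemma 2.** *Let $S_1,\dots,S_M\subseteq\mathcal Y$ have size at most an integer $T\ge1$, and put $\Omega=\{(w,y):y\in S_w\}$. Suppose that*
$$\frac1M\le\eta\le\frac1{144\ln(20mT)}.$$
*Let $Q$ be a distribution on $\mathcal Y$. For at most $m$ indices $x$, let $g_x\ge0$ be a function on $\Omega$ with total mass at most one and $g_x(w,y)\le\eta Q(y)$.*

*Then there are a decoder $[6T]\times[M]\to\mathcal Y$ and, for each $x$, a randomized encoder $\Omega\to[6T]$ that is always decoded correctly. If its input has any law $r$, its output law $\mu$ satisfies*
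$$D(\mu\,\|\,\mathrm{Unif}[6T])\le\sum_{(w,y)\in\Omega}r(w,y)\log\frac{r(w,y)}{g_x(w,y)}. \tag{5}$$

In particular, the output is exactly uniform when $r=g_x$. The proofs of both lemmas and of all theorems are in Appendix A.

**Theorem 1.** *For every $P_{XY}$, $\epsilon\ge0$ and $M\ge1$,*
$$\mathbb L(M,\epsilon)\ge\Lambda\big(\epsilon-\kappa(e\lambda M)\big). \tag{6}$$
*If $M\ge\Gamma$, then*
$$\mathbb L(M,\epsilon)\le\Lambda\big(\epsilon-\kappa(M/\Gamma)\big)+9. \tag{7}$$
*For $M\ge\Gamma$, the least leakage $\epsilon^*(M,\alpha)$ of codes with $\mathbb E|C|\le\alpha$ satisfies*
$$\iota(\alpha)+\kappa(e\lambda M)\ \le\ \epsilon^*(M,\alpha)\ \le\ \iota(\alpha-9)+\kappa(M/\Gamma). \tag{8}$$
*If the length is bounded separately for each key value, the same statements hold with $9+5\log\lambda$ in place of $9$.*

**Remark 3.** For every $M\ge1$, (6) and (7) give
$$\mathbb L(\lceil e\lambda\Gamma M\rceil,\epsilon)-9\ \le\ \Lambda\big(\epsilon-\kappa(e\lambda M)\big)\ \le\ \mathbb L(M,\epsilon).$$
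The two key lengths differ by at most $6\log\log(mn)+O(1)$ bits, and the leakage is the same on both sides. To this precision, shortening the key uses up $\kappa$ bits of the leakage budget and has no other effect on the length.

***The smallest key:*** Let $\tau_\epsilon=\min\{t\ge1:\kappa(t)\le\epsilon\}$, so that $\tau_0=\tau$. If only feasibility matters, the gap does not depend on $\mathcal Y$.

**Theorem 2.** *For every $P_{XY}$ and $\epsilon\ge0$,*
$$\tau_\epsilon/e\ \le\ M^*(\epsilon)\ \le\ \big\lceil144\,\tau_\epsilon\ln(20m(m+1))\big\rceil. \tag{9}$$
*Under perfect privacy no code exists for $M<\tau$. For $M\ge\Gamma\tau$, the length $\mathbb L(M,0)$ is within 9 bits of $\inf_{M'}\mathbb L(M',0)$.*

The next two examples show that the logarithmic factor in (9) is needed, and that $\Gamma$ in (7) must be at least of order $\log(mn)$ in the worst case.

**Example 1.** Let $Y$ be uniform on $\mathbb F_2^k$, and let $A$ be an independent uniform nonzero vector. Put $X=(A,\langle A,Y\rangle)$. Then $m=2^{k+1}-2$. Each $p_x$ is uniform on an affine hyperplane, so $\tau=2$.

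In a perfectly private code, every codeword in use occurs under every $x$. Its at most $M$ decodings must therefore meet every affine hyperplane. The complement of such a hyperplane is another one, so the decodings affinely span $\mathbb F_2^k$. Hence
$$M^*(0)\ge k+1>\tfrac12\tau\log m.$$
Theorem 2 gives $M^*(0)=O(k)$. The codes of [3], [5] use keys of size at least $2^k$ for this source.

**Example 2.** Let $X$ be uniform on $[m]$ and let $Z$ be an independent uniform $m$-bit string. Independently, put $Y=(X,Z)$ with probability $1/m$ and $Y=0$ otherwise. Then $\tau<2$ and $\log n=m+O(\log m)$. We claim that
$$M^*(0)=2,\qquad\mathbb L(m,0)\le3,\qquad\mathbb L(M,0)\ge\frac m{4M}\quad(M\le m). \tag{10}$$

For the first claim, let $V=Y$ if $Y\ne0$. Otherwise draw $V$ uniformly among the pairs whose first entry differs from $X$. Then $V$ is independent of $X$, and it suffices to send $V$ with the encrypted bit $1\{Y=0\}$. One key value is not enough, because $\tau>1$.

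For the second claim, send $1\{Y=0\}$ in the clear. If $Y\ne0$, append $Z$ and $X+W \bmod m$.

For the third claim, there are at most $2^{m/2}$ codewords of length at most $m/2$, and each has at most $M$ decodings. Therefore
$$\mathbb P(Y\ne0,\ |C|\le m/2)\le M2^{m/2}m^{-2}2^{-m}\le\frac1{2m}.$$
Given any codeword, $X$ is uniform, and $Y\ne0$ determines $X$. So $\mathbb P(Y\ne0\mid C=c)\le M/m$. Since $\mathbb P(Y\ne0)=1/m$, we get $\mathbb P(|C|>m/2)\ge1/(2M)$, which proves the claim.

Thus one key bit makes perfect privacy possible, but $\log\log n-O(1)$ key bits are needed to come within a constant of the best length.

***Encoder without access to $X$:*** The key term stays the same, at the price of a small additional leakage.

**Theorem 3.** *For every $P_{XY}$, $M\ge1$, $\epsilon\ge0$ and $t>0$,*
$$\Lambda^\circ\big(\epsilon-\kappa(e\lambda M)\big)\ \le\ \mathbb L^\circ(M,\epsilon)\ \le\ \Lambda^\circ\Big(\epsilon-\kappa(t)-\frac{3\lambda t}M\Big)+4. \tag{11}$$
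*In particular, for every $\delta>0$,*
$$\mathbb L^\circ\big(\lceil3e\lambda^2M/\delta\rceil,\epsilon+\delta\big)-4\ \le\ \Lambda^\circ\big(\epsilon-\kappa(e\lambda M)\big)\ \le\ \mathbb L^\circ(M,\epsilon).$$

**Remark 4.** The factor $1/\delta$ cannot be avoided. Take a blind code for Example 1, and put $b_c(a)=\mathbb E[(-1)^{\langle a,Y\rangle}\mid C=c]$. The law of $Y$ given $c$ has at most $M$ atoms, so Parseval's identity gives $\sum_{a\ne0}b_c(a)^2\ge2^k/M-1$. Since $A$ is independent of $(Y,C)$, Pinsker's inequality yields
$$I(X;C)\ge\frac{\log e}2\cdot\frac{2^k/M-1}{2^k-1}.$$
This is at least $1/(3M)$ for $M\le2^{k-1}$, although $\kappa(2)=0$. Perfect privacy needs $M\ge2^k$ here, against $O(k)$ when the encoder sees $X$. We do not characterize the smallest key of perfectly private blind codes in general.

***Memoryless sources:*** Let $(X^N,Y^N)$ be i.i.d., and let the encoder observe both sequences. Let $\epsilon_N(R,K)$ be the least leakage with key size $\lceil2^{NK}\rceil$ and expected length at most $NR$. For a distribution $\pi$ on $\mathcal X$, write $\pi p=\sum_x\pi(x)p_x$. Define
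$$R_0=\max_\pi H(\pi p),\qquad K_0=\log\tau,$$
$$E_{\rm len}(R)=\min_{\pi:\,H(\pi p)\ge R}D(\pi\|P_X),\qquad E_{\rm key}(K)=\sup_{s>0}\ s\,(K-I_{1+s}),$$
where
$$I_{1+s}=\frac{1+s}s\log\sum_y\Big(\sum_xP_X(x)p_x(y)^{1+s}\Big)^{1/(1+s)}$$
is Sibson's information [8]. The two exponents are infinite above $R_0$ and $K_0$, respectively.

**Theorem 4.** *Let $R>H(Y)$ and $K>I(X;Y)$, with $R\ne R_0$ and $K\ne K_0$. If $R>R_0$ and $K>K_0$, then $\epsilon_N(R,K)=0$ for all large $N$. Otherwise*
$$\lim_{N\to\infty}-\frac1N\log\epsilon_N(R,K)=\min\{E_{\rm len}(R),E_{\rm key}(K)\}<\infty. \tag{12}$$

**Example 3.** Let $X$ be a uniform bit, and let $Y$ be its output through a binary symmetric channel with crossover probability $1/4$. For $N$ copies, the two-part code of [3] uses $N$ key bits and at least $N(1+H(Y|X))\approx1.81N$ message bits. Theorem 1 gives perfect privacy with $N\log(3/2)+O(\log N)\approx0.585N$ key bits and at most $N+9$ message bits on average. No smaller key rate gives perfect privacy. For $R>1$, Theorem 4 gives exponentially small leakage at every key rate above $I(X;Y)\approx0.189$.

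## Appendix A

We use the function $d(u,v)=u\ln(u/v)-u+v$. It is nonnegative, homogeneous and jointly convex, hence subadditive. It satisfies $d(u,v)\le(u-v)^2/v$. For distributions $P,P'$ we have $D(P\|P')=(\log e)\sum_id(P_i,P'_i)$.

For an admissible kernel we write
$$a_j(x)=\mathbb P(J=j\mid X=x),\qquad a_j=\mathbb P(J=j),$$
$$s_j(y)=\max_xP_{J|XY}(j|x,y),\qquad n_j=\sum_ys_j(y).$$
Condition (2) reads $\sum_{j<L}2^{-j}n_j\le1$. We call the values of $J$ *levels*.

***Proof of Lemma 1:*** If $j<L$ and $p_x(y)>0$, correct decoding implies
$$P_{J|XY}(j|x,y)\le\frac1M\sum_w\sum_{c:\,|c|=j}1\{\mathcal D(c,w)=y\}.$$
For a blind code this holds for every pair $(x,y)$. For other codes, set $J=L$ on pairs of probability zero. The right side does not depend on $x$, and its sum over $y$ is the number of codewords of length $j$. Kraft's inequality gives (2).

Put $\mathcal A_c=\{\mathcal D(c,w):w\in[M]\}$ and $\sigma_j(y)=\mathbb P(y\in\mathcal A_C\mid J=j)$, with $\sigma_j=0$ for unused levels. Then $\sum_y\sigma_j(y)\le M$.

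Fix $(x,j)$ with $a_j(x)>0$. Apply the kernel $P_{Y|C,X=x}$ to both $P_{C|x,j}$ and $P_{C|j}$, choosing it to be supported on $\mathcal A_c$ wherever it is undefined. The outputs are $P_{Y|x,j}$ and a distribution $r\le\sigma_j$. By data processing and the bound $d(u,v)\ge u\max\{0,\ln(u/(ev))\}$,
$$D(P_{C|x,j}\|P_{C|j})\ge D(P_{Y|x,j}\|r)\ge\sum_yP(y|x,j)\log^+\frac{P(y|x,j)}{e\,\sigma_j(y)}. \tag{13}$$

Multiply by $a_j(x)$ and sum over $j$. For each $y$, the log-sum inequality bounds the resulting sum below by
$$p_x(y)\log^+\frac{p_x(y)}{e\sum_ja_j(x)\sigma_j(y)}\ \ge\ p_x(y)\log^+\frac{p_x(y)}{e\sum_j\sigma_j(y)}.$$
The function $\sum_j\sigma_j$ has mass at most $\lambda M$. Averaging over $x$ therefore gives $I(X;C|J)\ge\kappa(e\lambda M)$. Since $J$ is a function of $C$, the first inequality of (4) follows by the chain rule.

Now repeat (13) without conditioning on $J$, using $\sigma(y)=\mathbb P(y\in\mathcal A_C)$. This gives $I(X;C)\ge\kappa(eM)$. If $I(X;C)=0$, it gives $p_x=r\le\sigma$ for every $x$, so $\tau\le M$. ∎

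***Proof of Lemma 2:***

*Tokens.* For each $w$ and $y\in S_w$, create $\nu(y)=\lfloor TQ(y)\rfloor+1$ tokens labelled $y$. This makes at most $2T$ tokens for each $w$. Add dummy tokens until each $w$ has exactly $3T$.

For each $x$, split $g_x(w,y)$ equally among the tokens of $(w,y)$. Spread the missing mass $1-\sum g_x$ equally over all dummy tokens, of which there are at least $MT$. For each $x$ the weights now sum to one, and each is at most $\eta/T$.

*A random graph.* Put $B=6T$. Independently for each $w$, assign its $3T$ tokens to disjoint pairs of elements of $[B]$, uniformly at random. The tokens become the edges of a multigraph on $[B]$. Only the edge weights depend on $x$.

Fix $x$. The weighted degree of a vertex is a sum of independent terms in $[0,\eta/T]$, one for each $w$, and has mean $2/B$. By Chernoff's bound,
$$|\deg(c)-2/B|\le1/(2B) \tag{14}$$
fails with probability at most $2e^{-1/(144\eta)}$.

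We use the following form of the matrix Chernoff bound [18, Theorem 1.1]. Let independent positive semidefinite $q\times q$ matrices have norm at most $\rho$, and let their expected sum have least eigenvalue $\zeta$. Then their sum has least eigenvalue at most $\zeta/2$ with probability at most $q\,e^{-\zeta/(8\rho)}$.

The weighted Laplacian $\Delta$ is a sum of $M$ independent Laplacians of matchings, each of norm at most $2\eta/T$. On the space orthogonal to the constants, $\mathbb E\Delta$ is $2/(B-1)$ times the identity. Hence
$$\Delta\succeq\tfrac1B I\quad\text{on that space} \tag{15}$$
fails with probability at most $Be^{-1/(48\eta)}$.

The total failure probability over all $x$ and $c$ is at most $3mBe^{-1/(144\eta)}\le18/20$. Fix a graph for which (14) and (15) hold for every $x$.

*Exact balancing.* Fix $x$ and $\mathcal B\subseteq[B]$, and put $h=\min\{|\mathcal B|,B-|\mathcal B|\}$. The deviations in (14) sum to zero, so
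$$\sum_{c\in\mathcal B}\deg(c)\le\frac{2|\mathcal B|}B+\frac h{2B}.$$
By (15), the edges leaving $\mathcal B$ have total weight
$$1_{\mathcal B}^{\mathsf T}\Delta1_{\mathcal B}\ge\frac{|\mathcal B|(B-|\mathcal B|)}{B^2}\ge\frac h{2B}.$$
Subtracting and halving, the edges inside $\mathcal B$ have total weight at most $|\mathcal B|/B$.

By the max-flow min-cut theorem, every edge can therefore split its weight between its endpoints so that no vertex receives more than $1/B$. This is the fractional form of the orientation criterion in [19]. The total weight is one, so every vertex receives exactly $1/B$.

*The code.* On input $(w,y)$, the encoder for $x$ picks one of the $\nu(y)$ tokens uniformly. It then outputs an endpoint according to the split just found, chosen arbitrarily if the weight is zero. The decoder outputs the label of the unique token of $w$ that contains the received vertex, or any symbol if that token is a dummy. Decoding is always correct.

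The endpoint kernel maps the token weights to the uniform law. It maps the actual token law $r(w,y)/\nu(y)$ to $\mu$. The divergence between these two token laws is the right side of (5), so data processing completes the proof. ∎

***Proof of Theorem 1:*** The lower bounds follow from Lemma 1 and $\mathbb EJ\le\mathbb E|C|$. For the upper bounds, fix an admissible kernel and $M\ge\Gamma$. We construct a code with
$$\mathbb E|C|\le\mathbb EJ+9,\qquad I(X;C)\le I(X;J)+\kappa(M/\Gamma). \tag{16}$$

*Step 1: removing small probabilities without increasing the leakage.* Put
$$\theta=1/\lambda,\qquad\beta=\theta^2/4,\qquad\omega=\theta^5/4.$$
Call a level $j$ *rare* if $a_j<\theta^2$. If $j$ is not rare, call $(j,x)$ *low* when $a_j(x)<\beta a_j$ and *regular* otherwise. Introduce a new level $*$, which counts as length $L$.

We construct $J'\in\{J,*\}$ whose conditional probabilities $b_j(x)=\mathbb P(J'=j\mid X=x)$ are
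$$b_j(x)=\begin{cases}(1-\theta)a_j(x),&(j,x)\text{ regular},\\0,&\text{otherwise},\end{cases}\qquad 0\le j\le L. \tag{17}$$
First replace $J=j<L$ by $*$ whenever $s_j(Y)<\omega$. Given $X=x$, this removes probability at most $\omega$ from level $j$. For a regular pair, $a_j(x)\ge\theta^4/4$, so $\omega\le\theta a_j(x)$. We can thus reach (17) by further replacements, made with probabilities that depend on $(j,x)$.

The resulting kernel $P'$ satisfies
$$P'(j|x,y)\le s_j(y)\,1\{s_j(y)\ge\omega\}\qquad(j<L). \tag{18}$$
Every nonzero $b_j(x)$ is at least $\theta^4/8$. This includes $b_*(x)$, which is at least $\theta$. Also
$$\mathbb P(J'=*)\le\theta+\lambda\theta^2+\beta\le3\theta,$$
so $\mathbb EJ'\le\mathbb EJ+3$.

We claim that $I(X;J')\le I(X;J)$. Define a reference law by $b_j=(1-\theta)a_j$ for levels that are not rare, $b_j=0$ for rare levels, and $b_*=1-\sum_{j\le L}b_j$. Then $b_*(x)=\sum_ju_j$ and $b_*=\sum_jv_j$, where
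$$u_j=\theta a_j+(1-\theta)a_j(x)-b_j(x),\qquad v_j=a_j-b_j.$$
By subadditivity of $d$, it suffices to prove for each $x$ and $j\le L$ that
$$d(b_j(x),b_j)+d(u_j,v_j)\le d(a_j(x),a_j). \tag{19}$$

- For a regular pair, $u_j=v_j$, and the left side equals $(1-\theta)d(a_j(x),a_j)$.
- For a rare level, the first term is zero. By convexity the second is at most $(1-\theta)d(a_j(x),a_j)$.
- For a low pair, the left side is at most $a_j(1-\theta+\beta^2/\theta)$, and the right side is at least $a_j(1-\beta\ln(e/\beta))$. The required inequality is $\theta^2/16+(\theta/4)\ln(4e/\theta^2)\le1$, which holds for $0<\theta\le1/2$.

Thus $D(b(x)\|b)\le D(a(x)\|a)$ for every $x$. Averaging over $x$ proves the claim.

*Step 2: distributing the levels among the key values.* Since $\Gamma\ge4\lambda^5$, we have $M\omega\ge1$. For $j<L$, put $k_j(y)=\lceil Ms_j(y)\rceil$ if $s_j(y)\ge\omega$, and $k_j(y)=0$ otherwise. Then $k_j(y)\le2Ms_j(y)$. Let $\ell(y)$ be the least $j<L$ with $\sum_{i\le j}k_i(y)>M$, and let $\ell(y)=L$ if there is none.

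Form a bipartite multigraph with $k_j(y)$ edges between $y$ and $j$ for each $j<\ell(y)$. Every $y$ has degree at most $M$. Split each level $j$, of degree $d_j$, into $\lceil d_j/M\rceil$ vertices of degree at most $M$. By König's edge-colouring theorem, the edges have a proper colouring by $[M]$.

Let $F_j(y)$ be the set of colours between $y$ and level $j$. For fixed $y$ these sets are disjoint. Each colour occurs at level $j$ at most $\lceil d_j/M\rceil$ times.

Given $(x,y,w)$, the encoder generates a level as follows. If $w\in F_j(y)$, it chooses $j$ with probability $MP'(j|x,y)/k_j(y)$, which is at most one by (18). In all remaining cases it samples from $P'(\cdot|x,y)$ conditioned on $\{\ell(y),\dots,L,*\}$. Averaging over $w$ recovers $P'$, so we again call this level $J'$.

With key $w$, a level $j<L$ is used only for $y$ in
$$S_{j,w}=\{y:\ \ell(y)\le j\ \text{ or }\ w\in F_j(y)\}.$$
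Each $y$ with $\ell(y)\le j$ has $\sum_{i\le j}k_i(y)>M$, and only the other values of $y$ contribute to $d_j$. Hence
$$|S_{j,w}|\le1+\frac1M\sum_y\sum_{i\le j}k_i(y)\le1+2\sum_{i\le j}n_i.$$
Let $T_j$ be the smaller of $n$ and the integer part of this bound. By (2), $\sum_{j<L}2^{-j}T_j\le2+4=6$. For the levels $L$ and $*$, take $S_{j,w}=\mathcal Y$ and $T_j=n\le2^L$. The sum of $2^{-j}T_j$ over all levels is then at most $8$.

*Step 3: encoding within a level.* Let $Q$ attain $\kappa(M/\Gamma)$, and put $\eta=1/(144\ln(20mn))$. Then $\Gamma=8\lambda^4/\eta$ and $M\eta\ge1$. For $b_j(x)>0$, Step 1 gives
$$r_{x,j}(w,y):=\mathbb P(W=w,Y=y\mid X=x,J'=j)\le\frac{8\lambda^4p_x(y)}M.$$
Apply Lemma 2 at each level, with the sets $S_{j,w}$ and $g_x=\min\{r_{x,j},\eta Q\}$.

Represent the $6T_j$ outputs of level $j$ by codewords of length $j+6$. Their total Kraft sum is at most $48/64$, so they can be chosen prefix-free. Thus $\mathbb E|C|\le\mathbb EJ+9$. The codeword determines $J'$, and (5) gives
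$$I(X;C|J')\le\mathbb E\log^+\frac{8\lambda^4p_X(Y)}{M\eta\,Q(Y)}=\kappa(M/\Gamma).$$
Together with Step 1, this proves (16), and hence (7) and (8).

*Length for each key value.* Omit Step 2 and generate $J'$ without the key. For $j<L$, take $S_{j,w}=\{y:s_j(y)\ge\omega\}$ and $T_j=\max\{1,|S_{j,w}|\}\le1+4\lambda^5n_j$. The sum of $2^{-j}T_j$ over all levels is at most $4\lambda^5+4\le5\lambda^5$. Codewords of length $j+\lceil\log(30\lambda^5)\rceil\le j+6+5\log\lambda$ now suffice in Step 3. The length is independent of $W$, which proves the last assertion. ∎

***Proof of Theorem 2:*** The lower bounds are contained in Lemma 1. The statement about $M\ge\Gamma\tau$ follows from (7), since $\kappa(M/\Gamma)=0$ and (6) gives $\mathbb L(M',0)\ge\Lambda(0)$ for all $M'$.

For the upper bound in (9), put $t=\tau_\epsilon$ and let $Q$ attain $\kappa(t)$. This $Q$ is positive. Set $f_x=\min\{p_x,tQ\}$, and consider the distributions $Q'$ on $\mathcal Y$ with
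$$\sum_yQ'(y)\frac{f_x(y)}{Q(y)}=\sum_yf_x(y)\qquad\text{for all }x. \tag{20}$$
They form a polytope that contains $Q$, and its vertices have at most $m+1$ nonzero entries. Write $Q=\sum_u\alpha_uQ_u$ as a convex combination of vertices.

The encoder draws and publishes $U$, with $\mathbb P(U=u\mid X=x,Y=y)=\alpha_uQ_u(y)/Q(y)$. Put $T=m+1$, $\eta=1/(144\ln(20mT))$ and $M=\lceil t/\eta\rceil$. For each $u$, apply Lemma 2 with the distribution $Q_u$, the sets $S_w=\operatorname{supp}Q_u$, and
$$g_{x,u}(w,y)=\frac{f_x(y)Q_u(y)}{M\,Q(y)}\le\eta\,Q_u(y).$$
By (20), $g_{x,u}$ has mass at most one. Let $C'$ be the output of this encoder. The chain rule and (5) give
$$D\big(P_{UC'|x}\,\|\,\alpha\times\mathrm{Unif}[6T]\big)\le\sum_{u,w,y}P(u,w,y|x)\log\frac{P(u,w,y|x)}{\alpha_u\,g_{x,u}(w,y)}=\sum_yp_x(y)\log\frac{p_x(y)}{f_x(y)}.$$
Averaging over $x$ shows that $I(X;U,C')\le\kappa(t)\le\epsilon$. Any fixed-length representation of $(U,C')$ completes the code. ∎

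***Proof of Theorem 3:*** The lower bound follows from Lemma 1. For the upper bound, fix an admissible $P_{J|Y}$, so that $s_j(y)=P_{J|Y}(j|y)$. Let $Q$ attain $\kappa(t)$, and put $T_j=\lceil n_j\rceil$.

The polytope
$$\Big\{z\ge0:\ \sum_jz_{jy}=1\ \ \forall y,\quad\sum_yz_{jy}\le T_j\ \ \forall j\Big\}$$
is a transportation polytope with integer data, so its vertices are integral. It contains $(s_j(y))$. Hence there is a random assignment of levels in which $y$ receives level $j$ with probability $s_j(y)$, and at most $T_j$ symbols receive level $j$.

Give level $j$ a set of $B_j=2T_j$ codewords of length $j+3$. This is possible because $\sum_j2^{-j}T_j\le4$. Independently for each key value, draw an assignment of levels. Then give the symbols at level $j$ disjoint, uniformly random sets of $\nu_j(y)=\lfloor T_jQ(y)\rfloor+1$ codewords. The encoder picks uniformly from the set of $(w,y)$, so the code is blind and lossless. Averaged over this ensemble, $(X,Y,J)$ has the prescribed law and the length is $\mathbb EJ+3$.

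Let $\mu_x$ be the law of $C$ given $X=x$ for a realized code. Condition on $(X,Y,W,C)=(x,y,w,c)$, with $c$ at level $j$, and on the random choices made for key $w$. The choices for the other keys are independent of these, so
$$\mathbb E[\mu_x(c)\mid\cdot\,]\le\frac{a_j(x)}{B_j}+\frac{p_x(y)}{M\nu_j(y)}\le\frac{a_j(x)}{B_j}\Big(1+\frac{2p_x(y)}{MQ(y)\,a_j(x)}\Big).$$
Compare $\mu_x$ with the reference law that gives mass $a_j/B_j$ to each codeword of level $j$. By Jensen's inequality, the average leakage is at most
$$I(X;J)+\mathbb E\log\Big(1+\frac{2p_X(Y)}{MQ(Y)\,a_J(X)}\Big).$$
Use $\log(1+uv)\le\log^+u+v\log e$ with $u=p_X(Y)/(tQ(Y))$, together with $\mathbb E[1/a_J(X)]\le\lambda$. The average leakage is then at most $I(X;J)+\kappa(t)+3\lambda t/M$.

The average pair (length, leakage) lies in the convex hull of finitely many points of the plane, one for each code in the ensemble. Some mixture of two of these points is no larger in either coordinate. The encoder chooses between the two codes with these probabilities and announces its choice with one bit. This proves (11). The last statement follows by taking $t=e\lambda M$ and the larger key. ∎

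***Proof of Theorem 4:*** For the block source, $\log(e\lambda\Gamma)=O(\log N)$. By (8), it suffices to find the exponents of $\kappa_N(t_N)$, where $t_N=2^{NK+o(N)}$, and of $\iota_N(NR-O(1))$.

*The key term.* The block source has parameter $\tau^N$. So $\kappa_N(t_N)=0$ for large $N$ if $K>K_0$. Now let $K<K_0$. For $s>0$ define
$$Q_s(y)\propto\Big(\sum_xP_X(x)p_x(y)^{1+s}\Big)^{1/(1+s)},$$
so that $\mathbb E(p_X(Y)/Q_s(Y))^s=2^{sI_{1+s}}$. Use $Q_s^N$ in (1), with $\log^+u\le u^s(\log e)/s$. This gives
$$\kappa_N(t_N)\le2^{-Ns(K-I_{1+s})+o(N)},$$
so the exponent is at least $E_{\rm key}(K)$.

For the reverse bound, convexity lets us take the minimizer in (1) to be permutation invariant. It then gives each $y^N$ mass at most the reciprocal of the size of its type class. For $\tilde P\ll P_{XY}$ put
$$G(\tilde P)=\mathbb E_{\tilde P}\log p_X(Y)+H(\tilde P_Y).$$
If $G(\tilde P)>K$, the integrand in (1) eventually exceeds one on a sequence of joint type classes converging to $\tilde P$. Hence the exponent is at most
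$$\inf\{D(\tilde P\|P_{XY}):G(\tilde P)>K\}.$$

The function $G$ is concave, and its maximum is $\log\tau>K$. By Lagrange duality, this infimum is finite and equals
$$\sup_{s\ge0}\ \min_{\tilde P}\ \big[D(\tilde P\|P_{XY})+s(K-G(\tilde P))\big].$$
The law $\tilde P\propto P_{XY}\cdot(p_x(y)/Q_s(y))^s$ has $Y$-marginal $Q_s$. For this law the bracket equals $s(K-I_{1+s})$. The exponent is therefore exactly $E_{\rm key}(K)$.

*The length term, lower bound.* Let $R<R_0$, and choose $\pi$ and $R'$ with $R<R'<H(\pi p)$. If $\mathbb EJ\le NR$, Markov's inequality gives $\mathbb P(J\le NR')\ge c_0:=1-R/R'$.

Since $R'<\log n$, condition (2) applies to all levels up to $NR'$. So $\psi=\sum_{j\le NR'}s_j$ has total mass at most $2^{NR'}$. If the input law is changed to $\pi^N$, the probability of $J\le NR'$ is at most
$$\sum_{y^N}(\pi p)^N(y^N)\min\{1,\psi(y^N)\},$$
which tends to zero by the asymptotic equipartition property.

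Thus the set of $x^N$ with $\mathbb P(J\le NR'\mid x^N)\le c_0/2$ has $\pi^N$-probability tending to one. Its $P_X^N$-probability is consequently at least $2^{-ND(\pi\|P_X)-o(N)}$. On this set, Pinsker's inequality bounds $D(P_{J|x^N}\|P_J)$ below by a positive constant. The function $E_{\rm len}$ is convex and finite, hence continuous, below $R_0$. Optimizing over $\pi$ shows that the exponent of $\iota_N$ is at most $E_{\rm len}(R)$.

*The length term, upper bound.* Fix $\gamma>0$ with $R-3\gamma>H(Y)$, and put $j_0=\lceil N(R-\gamma)\rceil$. If $j_0$ is at least the top level $L$ of the block source, the constant kernel $J=L$ has zero leakage and suffices. Otherwise define:

- $S$, the set of $y^N$ with empirical entropy at most $R-2\gamma$;
- $\mathcal G$, the set of $x^N$ whose type $\pi$ has $H(\pi p)\le R-3\gamma$.

Fix $\delta>0$ with $\delta\log n<\gamma/2$ and $\delta<1$. For large $N$ we have $|S|\le2^{j_0}$, and $\mathbb P(Y^N\in S\mid x^N)\ge1-\delta$ for all $x^N\in\mathcal G$.

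On $\mathcal G\times S$, choose $J=j_0$ with probability $(1-\delta)/\mathbb P(Y^N\in S\mid x^N)$. In all other cases choose $J=L$. This kernel is admissible. Since $P_X^N(\mathcal G^c)\to0$, it has $\mathbb EJ\le NR-9$ for large $N$.

The law of $J$ is $(1-\delta,\delta)$ for every $x^N\in\mathcal G$. Using this law as the reference gives
$$I(X^N;J)\le P_X^N(\mathcal G^c)\log(1/\delta).$$
If $R>R_0$ and $\gamma$ is small, $\mathcal G^c$ is empty and the leakage is zero. If $R<R_0$, the method of types gives $P_X^N(\mathcal G^c)\le2^{-NE_{\rm len}(R-3\gamma)+o(N)}$, and we let $\gamma\to0$.

Substituting the two terms into (8) proves the theorem. ∎
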